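# THE SELF-ADAPTIVE INERTIAL SHRINKING TSENG METHOD: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Owolabi, and Alakoya stated that their inertial shrinking Tseng method converges strongly to a solution of every solvable variational inequality with a pseudomonotone, uniformly continuous operator in a 2-uniformly convex, uniformly smooth Banach space. We show that this statement is false, already in dimension two. We then give a short proof of their conclusion for continuous pseudomonotone operators, provided that either the step sizes have a positive limit or the operator and the duality mapping satisfy a joint continuity condition. The latter condition is automatic in Hilbert spaces, where we recover the stated result in full. It also holds for locally Lipschitz operators and, in $L_r$ with $1<r<2$, for locally Hölder operators of exponent greater than $2-r$. This threshold is sharp. Finally, if the algorithm is modified by an occasional extra half-space, the original conclusion holds under the original hypotheses.

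**Keywords.** Counterexample; Duality mapping; Pseudomonotone operator; Self-adaptive step size; Shrinking projection.

**2020 Mathematics Subject Classification.** 47J20, 47J25, 65K15.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$, let $C\subset E$ be nonempty, closed, and convex, and let $A:E\to E^*$. The variational inequality problem (VIP) asks for a point of the set
$$S=VI(C,A)=\{x\in C:\langle p-x,Ax\rangle\ge 0\ \text{ for all } p\in C\}.$$

For a monotone, $L$-Lipschitz operator in a Hilbert space, the extragradient method of Korpelevich [1] solves the VIP with two projections per iteration. Tseng [2] removed one of them by iterating
$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Ax_n),\end{cases}$$
with $0<\lambda<1/L$. Shehu [3] carried this scheme over to 2-uniformly convex, uniformly smooth spaces.

Strong convergence can be enforced by the shrinking projection technique of Takahashi, Takeuchi, and Kubota [4], in which one point is projected onto a decreasing sequence of convex sets. Kimura and Takahashi [5] showed that the convergence of these projections can be treated separately from the operator that generates the sets. Tan and Cho [6] combined shrinking projections with Tseng's step, inertia, and adaptive step sizes in Hilbert spaces.

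Mewomo, Owolabi, and Alakoya [7] proposed a Banach space version, recalled below as Algorithm 3.1, with the non-monotone step size rule found in Liu and Yang [8]. Their main result [7, Theorem 4.1] is the following assertion.

> **(T)** If $E$ is 2-uniformly convex and uniformly smooth, $A$ is pseudomonotone and uniformly continuous, and $S\neq\emptyset$, then the iterates of Algorithm 3.1 converge strongly to the generalized projection $\Pi_Sx_0$.

Their proof depends on [7, Lemma 4.1], which claims a positive lower bound for the step sizes. To obtain it, they fix $\varepsilon>0$, use an estimate $\|Aw_n-Ay_n\|\le K\|w_n-y_n\|+\varepsilon$, and write $\varepsilon=\varepsilon_1\|w_n-y_n\|$ with $\varepsilon_1\in(0,1)$. This is impossible once $\|w_n-y_n\|\le\varepsilon$.

The work closest to ours is that of Wang, Liu, and Yang [9]. They analyse Tseng's method with the same step size rule in Hilbert spaces, without shrinking projections, and they allow the step sizes to vanish. Their device [9, Lemma 4.3] is to pass to the indices at which the step size decreases, and we borrow it. Their strong convergence theorem in infinite dimensions assumes an additional growth condition on the operator.

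In this paper, we do not prove (T) as printed, because it is false. We prove the following instead.

(i) Assertion (T) fails in $(\mathbb R^2,\|\cdot\|_r)$ for every $1<r<2$ and every admissible choice of the control parameters (Example 5.1).

(ii) The conclusion of (T) holds if the step sizes have a positive limit, which is the situation treated in [7]. It also holds, whatever the step sizes do, under condition (A5) below (Theorem 4.1). In both cases, continuity of $A$ can replace uniform continuity.

(iii) In particular, the Hilbert space result [7, Corollary 4.1] is true at full strength. In $L_r$ with $1<r<2$, the conclusion holds for locally $\alpha$-Hölder operators with $\alpha>2-r$ (Corollary 4.1), and it can fail for $\alpha=2-r$.

(iv) If one half-space is added at an arbitrarily sparse infinite set of iterations, the conclusion holds under the hypotheses of (T) alone, still without a linesearch (Theorem 4.2).

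The simplification comes from taking limits early. In the spirit of [5], we first show that the iterates converge in norm, and then identify the limit by continuity, as one would in finite dimensions. This removes the weak cluster points, Minty's lemma, and the perturbation argument used in [7, Lemma 4.2], a version of which also appears in [9, Lemma 4.4]. We need neither the asymptotic estimates for $z_n$ in [7] nor the quasi-Fejér estimates in [9].

Section 2 collects standard facts, and Section 3 states the algorithms. Section 4 contains the convergence proofs, Section 5 the counterexamples, and Section 6 a summary.

## 2. PRELIMINARIES

From now on, $E$ is a real 2-uniformly convex and uniformly smooth Banach space. Hilbert spaces and the spaces $L_r$, $1<r\le2$, are examples. All limits are norm limits.

The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a norm-to-norm homeomorphism, and $J^{-1}$ is the duality mapping of $E^*$; see [10]. The Lyapunov functional
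$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is therefore continuous. Expanding the definition gives
$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle p-y,Jy-Jx\rangle. \tag{2.1}$$

**Definition 2.1.** The operator $A$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$.

We use this property only through its consequence
$$\langle p-y,Ay\rangle\le0\qquad(p\in S,\ y\in C). \tag{2.2}$$

We quote two standard lemmas. The first fixes the constants that appear in the algorithm.

**Lemma 2.1.** [11, 12] *There are constants $c,\kappa>0$ such that, for all $x,y\in E$ and $d\in E^*$,*
$$\|x-y\|^2\le c\,\phi(x,y), \tag{2.3}$$
$$\|Jy-d\|^2\le\|y\|^2-2\langle y,d\rangle+2\kappa^2\|d\|^2. \tag{2.4}$$

Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, inequality (2.3) yields
$$\|x-y\|^2\le c\,\langle x-y,Jx-Jy\rangle. \tag{2.5}$$

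We write $\Pi_Dx$ for the minimizer of $\phi(\cdot,x)$ over a set $D$, when it exists and is unique.

**Lemma 2.2.** [13, 14] *If $D\subset E$ is nonempty, closed, and convex, then $\Pi_Dx$ is defined for every $x\in E$. A point $y\in D$ equals $\Pi_Dx$ if and only if $\langle p-y,Jx-Jy\rangle\le0$ for all $p\in D$.*

Put $Q=\Pi_CJ^{-1}:E^*\to C$. The following properties are also well known, and we include their proof.

**Lemma 2.3.** *The mapping $Q$ is $c$-Lipschitz. If $x=Q(Jx-tAx)$ for some $t>0$, then $x\in S$.*

*Proof.* Let $u=Qf$ and $v=Qg$. Lemma 2.2 gives $\langle v-u,f-Ju\rangle\le0$ and $\langle u-v,g-Jv\rangle\le0$. Adding these and using (2.5), we get
$$\|u-v\|^2\le c\,\langle u-v,f-g\rangle\le c\,\|u-v\|\,\|f-g\|.$$
If $x=Q(Jx-tAx)$, then $x\in C$, and Lemma 2.2 gives $\langle p-x,-tAx\rangle\le0$ for all $p\in C$. □

## 3. THE METHOD AND A PROPOSED SAFEGUARD

**Assumption 3.1.**

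(A1) $C\subset E$ is nonempty, closed, and convex.

(A2) $A:E\to E^*$ is continuous on $E$ and pseudomonotone on $C$.

(A3) $S\ne\emptyset$.

(A4) $\rho_n\ge0$ and $\sum_{n=1}^\infty\rho_n<\infty$.

These are the hypotheses of [7], with uniform continuity weakened to continuity. The method of [7] reads as follows.

---

**Algorithm 3.1.**

**Step 0:** Take $\mu>0$ with $\sigma:=2c\mu^2\kappa^2<1$, a number $\lambda_1>0$, a bounded real sequence $\{\theta_n\}$, and $x_0,x_1\in E$. Put $C_1=C$. For $n=1,2,\dots$, perform Steps 1–4.

**Step 1:** $w_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big)$.

**Step 2:** $y_n=Q(Jw_n-\lambda_nAw_n)$.

**Step 3:** $z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Aw_n)\big)$.

**Step 4:** Put
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\rho_n\right\},&Aw_n\ne Ay_n,\\[2mm] \lambda_n+\rho_n,&Aw_n=Ay_n,\end{cases} \tag{3.1}$$
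$$C_{n+1}=\left\{p\in C_n:\ \phi(p,z_n)\le\phi(p,w_n)-\Big(1-\frac{\sigma\lambda_n^2}{\lambda_{n+1}^2}\Big)\phi(y_n,w_n)\right\}, \tag{3.2}$$
and $x_{n+1}=\Pi_{C_{n+1}}x_0$.

---

We correct (T) in two independent ways. The first keeps the algorithm and adds a hypothesis.

**(A5)** Whenever $\{u_n\}$ and $\{v_n\}$ in $E$ converge to the same point of $C$, with $u_n\ne v_n$ for all $n$,
$$\frac{\|Ju_n-Jv_n\|\,\|Au_n-Av_n\|}{\|u_n-v_n\|}\to0.$$

The second keeps the hypotheses and changes the algorithm.

---

**Algorithm 3.2.**

Fix an infinite set $I\subset\{2,3,\dots\}$ and numbers $t_n\in(0,1)$, $n\in I$, that form a dense subset of $(0,1)$. Run Algorithm 3.1 with the following change. When $n\in I$, compute
$$v_n=Q(Jx_n-Ax_n),\qquad u_n=x_n+t_n(v_n-x_n),$$
and add to (3.2) the constraint
$$\langle p-u_n,Au_n\rangle\le0. \tag{3.3}$$

---

**Remark 3.1.** Half-spaces of the form (3.3) are used by Iusem and Svaiter [15] and by Solodov and Svaiter [16], who determine $t_n$ by a linesearch. Here $t_n$ is prescribed in advance.

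## 4. CONVERGENCE ANALYSIS

Assumption 3.1 is in force throughout this section. The first lemma rests on Tseng's estimate in its Banach space form (compare [3] and [7, Lemma 4.3]). The second uses the usual Cauchy argument for shrinking projections, which also appears in [7]. We prove both in full.

**Lemma 4.1.** *Algorithm 3.1 is well defined, and every $C_n$ is a closed convex set containing $S$.*

*Proof.* Suppose that $\lambda_n>0$ and that $C_n$ has the stated properties, as is the case for $n=1$. Then $\lambda_{n+1}>0$, because $Aw_n\ne Ay_n$ forces $w_n\ne y_n$. The function $p\mapsto\phi(p,z_n)-\phi(p,w_n)$ is continuous and affine, so $C_{n+1}$ is closed and convex. By Lemma 2.2,
$$\langle p-y_n,Jw_n-Jy_n\rangle\le\lambda_n\langle p-y_n,Aw_n\rangle\qquad(p\in C). \tag{4.1}$$
Let $p\in S$ and $d=\lambda_n(Ay_n-Aw_n)$. Using (2.4) and then (2.1), we obtain
$$\begin{aligned}\phi(p,z_n)&\le\phi(p,y_n)+2\langle p-y_n,d\rangle+2\kappa^2\|d\|^2\\ &=\phi(p,w_n)-\phi(y_n,w_n)+2\langle p-y_n,Jw_n-Jy_n+d\rangle+2\kappa^2\|d\|^2.\end{aligned}$$
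By (4.1) and (2.2),
$$\langle p-y_n,Jw_n-Jy_n+d\rangle\le\lambda_n\langle p-y_n,Ay_n\rangle\le0. \tag{4.2}$$
By (3.1) and (2.3), $2\kappa^2\|d\|^2\le\sigma\lambda_n^2\lambda_{n+1}^{-2}\phi(y_n,w_n)$. Hence $p\in C_{n+1}$. In particular, $C_{n+1}\ne\emptyset$, and $x_{n+1}$ exists. □

**Lemma 4.2.** *There are $\lambda\ge0$ and $\bar x\in\bigcap_nC_n$ such that*
$$\lambda_n\to\lambda,\qquad x_n\to\bar x,\qquad w_n\to\bar x,\qquad y_n\to\bar y:=Q(J\bar x-\lambda A\bar x).$$
*If $\bar x\in S$, then $\bar x=\Pi_Sx_0$.*

*Proof.* The nonnegative sequence $\lambda_n+\sum_{k\ge n}\rho_k$ is nonincreasing, so $\{\lambda_n\}$ converges. For $n\ge2$, Lemma 2.2, (2.1), and (2.3) give
$$c^{-1}\|p-x_n\|^2\le\phi(p,x_0)-\phi(x_n,x_0)\qquad(p\in C_n). \tag{4.3}$$
Taking $p=x_{n+1}$ shows that $\{\phi(x_n,x_0)\}_{n\ge2}$ is nondecreasing, and taking $p\in S$ shows that it is bounded. Taking $p=x_m$ with $m>n$ now shows that $\{x_n\}$ is Cauchy. Its limit $\bar x$ lies in every $C_n$. The limits of $w_n$ and $y_n$ follow from the boundedness of $\{\theta_n\}$ and the continuity of $J$, $J^{-1}$, $A$, and $Q$.

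Finally, (4.3) yields $\phi(\bar x,x_0)+c^{-1}\|p-\bar x\|^2\le\phi(p,x_0)$ for all $p\in S$. If $\bar x\in S$, it is therefore the unique minimizer of $\phi(\cdot,x_0)$ over $S$. □

We can now prove the corrected theorem.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.1. If $\lim_n\lambda_n>0$, or if (A5) holds, then $\{x_n\}$ converges strongly to $\Pi_Sx_0$.*

*Proof.* By Lemma 4.2, it suffices to show that $\bar x\in S$.

**Case 1: $\lambda>0$.** Since $\bar x\in C_{n+1}$ and $\phi(\bar x,z_n)\ge0$,
$$\Big(1-\frac{\sigma\lambda_n^2}{\lambda_{n+1}^2}\Big)\phi(y_n,w_n)\le\phi(\bar x,w_n).$$
In the limit, $(1-\sigma)\phi(\bar y,\bar x)\le0$. Thus $\bar x=\bar y=Q(J\bar x-\lambda A\bar x)$, and $\bar x\in S$ by Lemma 2.3.

**Case 2: $\lambda=0$ and (A5) holds.** Now $\bar y=\Pi_C\bar x=\bar x$. Since $0<\lambda_n\to0$, there are infinitely many $n$ with $\lambda_{n+1}<\lambda_n$. For these indices, $w_n\ne y_n$ and $\lambda_{n+1}$ equals the quotient in (3.1). Along them, (A5) gives
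$$\frac{\|Jw_n-Jy_n\|}{\lambda_n}\le\frac{\|Jw_n-Jy_n\|}{\lambda_{n+1}}=\frac{\|Jw_n-Jy_n\|\,\|Aw_n-Ay_n\|}{\mu\|w_n-y_n\|}\to0.$$
Dividing (4.1) by $\lambda_n$ and passing to the limit along these indices, we get $\langle p-\bar x,A\bar x\rangle\ge0$ for all $p\in C$. □

**Corollary 4.1.** *Under Assumption 3.1, the iterates of Algorithm 3.1 converge strongly to $\Pi_Sx_0$ in each of the following cases:*

(i) *$J$ is locally Lipschitz, in particular if $E$ is a Hilbert space;*

(ii) *$A$ is locally Lipschitz;*

(iii) *$E=L_r$ over any measure space, $1<r<2$, and $A$ is locally $\alpha$-Hölder with $\alpha>2-r$.*

*Proof.* We check (A5). In (i) and (ii), one factor of the numerator is $O(\|u_n-v_n\|)$, and the other tends to zero by continuity.

In (iii), $Ju=\|u\|^{2-r}h(u)$, where $h(t)=|t|^{r-1}\operatorname{sgn}t$ satisfies $|h(s)-h(t)|\le2|s-t|^{r-1}$. For $\|v\|\le\|u\|$, it follows that
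$$\begin{aligned}\|Ju-Jv\|&\le2\|u\|^{2-r}\|u-v\|^{r-1}+\big(\|u\|^{2-r}-\|v\|^{2-r}\big)\|v\|^{r-1}\\&\le2\|u\|^{2-r}\|u-v\|^{r-1}+\|u-v\|.\end{aligned}$$
So the quotient in (A5) is $O(\|u_n-v_n\|^{\alpha+r-2})$, which tends to zero. □

In a Hilbert space we may take $c=1$ and $2\kappa^2=1$, so that $\sigma=\mu^2$ and every $\mu\in(0,1)$ is allowed. Part (i) therefore contains [7, Corollary 4.1].

The next result needs no hypothesis beyond Assumption 3.1.

**Theorem 4.2.** *Under Assumption 3.1, Algorithm 3.2 is well defined, and its iterates converge strongly to $\Pi_Sx_0$.*

*Proof.* For $n\in I$ we have $u_n\in C$. By (2.2), the constraint (3.3) defines a closed convex set containing $S$. Hence the proofs of Lemmas 4.1 and 4.2 apply to Algorithm 3.2, and it remains to show that $\bar x\in S$.

Along $I$, we have $v_n\to v:=Q(J\bar x-A\bar x)$. Given $t\in(0,1)$, put $p=\bar x$ in (3.3), and let $n\to\infty$ through indices in $I$ with $t_n\to t$. After division by $t$, this gives
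$$\big\langle\bar x-v,\,A\big(\bar x+t(v-\bar x)\big)\big\rangle\le0.$$
Letting $t\to0$, we get $\langle\bar x-v,A\bar x\rangle\le0$. By (2.5) and Lemma 2.2,
$$c^{-1}\|\bar x-v\|^2\le\langle\bar x-v,J\bar x-Jv\rangle\le\langle\bar x-v,A\bar x\rangle\le0.$$
Thus $\bar x=v$, and $\bar x\in S$ by Lemma 2.3. □

## 5. EXAMPLES

The first example disproves (T). The step sizes fall so quickly that (3.2) never excludes the starting point.

**Example 5.1.** Let $1<r<2$ and $q=r/(r-1)>2$. Take $E=C=(\mathbb R^2,\|\cdot\|_r)$, which is 2-uniformly convex and uniformly smooth. Fix any admissible $c$, $\kappa$, $\mu$, $\lambda_1$, $\{\theta_n\}$, and $\{\rho_n\}$. Put $K=2\mu\sqrt{2/\sigma}$, and choose $a>0$ so small that
$$a\lambda_1\le1\quad\text{and}\quad K(a\lambda_1)^{q-2}\le1.$$
Define
$$A(\xi,\eta)=a\,\big(0,\ 1+K|\eta|^{2-r}\operatorname{sgn}\eta\big).$$
The second component is an increasing function of $\eta$, so $A$ is monotone, hence pseudomonotone. It is globally $(2-r)$-Hölder, hence uniformly continuous. The solution set is the line $\eta=-K^{-1/(2-r)}$. Thus all hypotheses of (T) hold.

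*Claim. If $x_0=x_1=e:=(1,0)$, then Algorithm 3.1 gives $x_n=e$ for all $n$, although $e\notin S$.*

*Proof.* Suppose that $x_{n-1}=x_n=e\in C_n$ and $\lambda_n\le\lambda_1$, as is the case for $n=1$. Put $s=a\lambda_n\in(0,1]$. Then $w_n=e$, $Je=(1,0)$, and $Jy_n=(1,-s)$. The formula for the duality mapping of $(\mathbb R^2,\|\cdot\|_q)$ gives
$$y_n=(1/N,\,-\delta),\qquad N=(1+s^q)^{1-2/q}\in[1,1+s^q],\qquad\delta=s^{q-1}/N.$$

We first estimate the next step size. Since $0\le1-1/N\le s^q/N\le\delta$, we have $\|y_n-e\|\le2\delta$. Also $\|Ay_n-Ae\|=aK\delta^{2-r}>0$. As $(q-1)(r-1)=1$, rule (3.1) yields
$$\lambda_{n+1}\le\frac{2\mu\,\delta^{r-1}}{aK}\le\frac{2\mu s}{aK}=\sqrt{\sigma/2}\;\lambda_n. \tag{5.1}$$
Hence $\lambda_{n+1}\le\lambda_1$ and $\sigma\lambda_n^2/\lambda_{n+1}^2\ge2$.

Next,
$$Jz_n=Je-\lambda_nAy_n=\big(1,\,-s(1-K\delta^{2-r})\big),\qquad0\le K\delta^{2-r}\le Ks^{q-2}\le1.$$
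Therefore $\|z_n\|=\|Jz_n\|\le\|Jy_n\|=\|y_n\|$, and
$$\phi(e,z_n)=\|z_n\|^2-1\le\|y_n\|^2-\frac2N+1=\phi(y_n,e)\le\Big(\frac{\sigma\lambda_n^2}{\lambda_{n+1}^2}-1\Big)\phi(y_n,e).$$
Since $w_n=e$, this is the inequality in (3.2) at $p=e$. So $e\in C_{n+1}$ and $x_{n+1}=\Pi_{C_{n+1}}e=e$. The claim follows by induction. □

**Remark 5.1.** This operator is locally $\alpha$-Hölder for every $0<\alpha\le2-r$, so the range of exponents in Corollary 4.1(iii) cannot be enlarged. By the estimate for $J$ in the proof of that corollary, the quotient in (A5) stays bounded in this example. Thus convergence to zero in (A5) cannot be replaced by boundedness. We do not claim that (A5) is necessary for each individual problem.

The second example shows that [7, Lemma 4.1] fails even on the real line. Case 2 of Theorem 4.1 is therefore needed in Hilbert spaces too.

**Example 5.2.** Let $E=C=\mathbb R$, $c=2\kappa^2=1$, $Ax=x^{1/3}$, $\theta_n=0$, and $x_0=x_1=1$. The operator is monotone and uniformly continuous, and $S=\{0\}$.

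We check by induction that $0$ is an interior point of every $C_n$. If this holds for $n$, then $w_n=x_n>0$. If $y_n\ne0$, the last inequality in (4.2) is strict at $p=0$, and hence so is the inequality in (3.2). If $y_n=0$, then $z_n=w_n$ and $\lambda_{n+1}=\mu\lambda_n$, so $C_{n+1}=C_n$. In both cases, $0$ is interior to $C_{n+1}$.

Consequently, $w_n-y_n=\lambda_nw_n^{1/3}\ne0$ for all $n$. Both $w_n$ and $y_n$ tend to $0$ by Corollary 4.1(i) and Lemma 4.2. Hence
$$\lambda_{n+1}\le\mu\,\frac{w_n-y_n}{w_n^{1/3}-y_n^{1/3}}=\mu\big(w_n^{2/3}+(w_ny_n)^{1/3}+y_n^{2/3}\big)\to0.$$

## 6. CONCLUSION

The convergence theorem of [7] is false in its stated generality. Under Assumption 3.1, its conclusion follows from a direct passage to the limit whenever the step sizes have a positive limit or (A5) holds. This covers Hilbert spaces, locally Lipschitz operators, and the sharp range $\alpha>2-r$ of Hölder exponents in $L_r$, $1<r<2$. For the modified Algorithm 3.2, the same conclusion holds under Assumption 3.1 alone in every 2-uniformly convex, uniformly smooth Banach space.
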